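\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\DeclareMathOperator{\Conic}{Conic}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Prediction by Neurons with Non-Negative Weights:\\
The Cone of the Past and the Spectrum at Frequency Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Nilsson's algebra of convex cones, a neuron approximates its target by a
non-negative combination of its inputs. We ask what such a neuron can predict
when its inputs are the past values of one stationary signal. For signed
weights, the Szeg\H{o}--Krein theorem gives the answer through a logarithmic
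integral over all frequencies.

Suppose that, near frequency zero, the spectrum has a density $S$ that is
monotone in $|\omega|$. We prove that non-negative weights predict with
arbitrarily small error if and only if $\log S$ fails to be integrable
\emph{at frequency zero}. The rest of the spectrum is irrelevant. When
integrability fails, the cone generated by the past is the whole signal space.
Each direction has a version for arbitrary spectral measures.

We also determine the cost of prediction when the spectrum is confined to a
band $0<\alpha\le|\omega|\le\beta$ and has density bounded below there. For a
fixed prediction horizon, the least error with memory $T$ is
$\exp(-\gamma T+O(\log T))$, and the least total weight for error
$\varepsilon$ is $\varepsilon^{-\kappa+o(1)}$, where
\[
 \gamma=\frac{\alpha+\beta}{2\pi}\log\sec\frac{\pi\alpha}{\alpha+\beta},
 \qquad
 \kappa=\frac{\beta-\alpha}{2\alpha}.
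\]
Arbitrary delays are allowed, but each exponent is attained by delays spaced
half a period of the centre frequency apart.

\medskip
\noindent{\bf Significance statement:}
A delay can imitate a change of sign, because it can shift an oscillation by
half a cycle. Within a linear neuron model, this study works out when delayed
excitation can replace an inverted input, and, for band-pass signals, how much
memory and synaptic weight the replacement takes.
\end{abstract}

\noindent{\bf MSC 2020 terms:}
Prediction theory [60G25],
Approximation with constraints [41A29],
Subharmonic functions in two dimensions [31A05],
Neural biology [92C20].

\section{Introduction}

\subsection{What is the innovation of a cone?}

\citet{Wold.1938} split a stationary signal into a part determined by its
remote past and a part built from innovations, the errors of its best linear
predictions. The theory that followed treats the past as a subspace, since a
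linear predictor may use coefficients of either sign.

\citet{Nilsson.2023} argues that neuron populations operate on convex cones,
since their adjustable weights are non-negative. The basic operation of his
algebra is the \emph{conic rejection}
\[
 a\,\neg\,b=\Conic\{y-P_by\mid y\in a\},
\]
where $\Conic$ denotes closed conic hull and $P_b$ is the nearest-point
projection onto $b$. He interprets rejection as Wold's innovation and lists
prediction among its applications. His adaptive filter circuit, however,
projects onto the linear hull of its input. For a single neuron, he notes that
a target can be learned under a \emph{richness condition}: it must belong to the
closed cone generated by the filtered inputs.

This suggests a question. If the past of a signal is kept as a cone,
\emph{when does the innovation vanish, and when is the cone rich enough to
contain every target?}

\subsection{A neuron that sees the past of one signal}

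A \emph{signal} is a continuous curve $x(t)$, $t\in\mathbb R$, of unit vectors
in a real Hilbert space such that $\langle x(t),x(t')\rangle$ depends only on
$t-t'$. This covers mean-square continuous stationary processes as well as the
translates of a wavelet. By Bochner's theorem,
\[
 \langle x(t),x(t')\rangle=\int e^{i\omega(t-t')}\,d\mu(\omega)
\]
for an even probability measure $\mu$, the \emph{spectral measure}. We write
$S$ for the density of its absolutely continuous part and
\[
 m(\omega)=\mu([-\omega,\omega])
\]
for the power at frequencies up to $\omega$. The closed linear hull $H$ of the
signal is identified with
$\{g\in L_2(\mu)\mid g(-\omega)=\overline{g(\omega)}\}$, so that
$x(t)=e^{i\omega t}$. The symbol $\|\cdot\|$ denotes the norm of $L_2(\mu)$.

A \emph{non-negative filter} is a finite sum
\[
 \Phi(s)=\sum_j w_je^{-st_j},\qquad w_j\ge0,\quad t_j\ge0,
\]
with \emph{delays} $t_j$ and \emph{total weight} $\Phi(0)$. We identify $\Phi$
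with its output $\sum_jw_jx(-t_j)=\Phi(i\omega)$. Its \emph{error} as a
predictor of $x(0)$ is $\|1-\Phi\|$.

\subsection{The cone of the past}

For real $\ell$, define
\[
 c_\ell=\Conic\{x(-t)\mid t\ge\ell\},\qquad
 c_\infty=\bigcap_\ell c_\ell,\qquad
 c_{-\infty}=\Conic\{x(t)\mid t\in\mathbb R\}.
\]
Time shifts are isometries of $H$ that permute the cones $c_\ell$,
$\ell\in\mathbb R$. Hence, if one of these equals $H$, all do. We study the two
distances
\begin{equation}
 e_\ell=\dist(x(0),c_\ell)\quad(\ell>0),\qquad
 \Delta(t)=\dist(-x(-t),c_0)\quad(t\ge0).
\end{equation}
The first is the least error of prediction over the horizon $\ell$. It vanishes
exactly when the conic innovation $\Conic\{x(0)\}\,\neg\,c_\ell$ is $\{0\}$.
The second is the least error in producing an inverted copy of the signal with
latency $t$.

The cone $c_0$ is also the cone generated by all cascades
$\prod_j(1+\tau_js)^{-1}$, $\tau_j>0$, of low-pass filters. Indeed, these have
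non-negative impulse responses, and $(1+ts/n)^{-n}\to e^{-ts}$ boundedly on the
imaginary axis. Thus $c_0=H$ says that this family of filters satisfies the
richness condition for every target in $H$.

\subsection{The role of frequency zero}

With signed weights, the prediction error vanishes if and only if
\begin{equation}
 \label{eq:krein}
 \int_{-\infty}^{\infty}\frac{\log S(\omega)}{1+\omega^2}\,d\omega=-\infty .
\end{equation}
This is the continuous-time form of Szeg\H{o}'s theorem
\citep{Krein.1945,Dym.McKean.1976}. A sufficiently deep zero of $S$ at any
frequency is enough.

For non-negative weights, frequency zero is special, because no delay changes
the phase there. The closest earlier results concern uniform approximation by
polynomials with non-negative coefficients
\citep{Toland.1996,Nussbaum.Walsh.1998}. In view of them, we regard it as
essentially known that a band-pass spectrum permits prediction. We find the
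threshold: for densities monotone near the origin, the integral
\eqref{eq:krein} must diverge at the origin itself. For band-pass spectra with
density bounded below on the band, we find the exact exponents governing memory
and total weight.

\subsection{Outline of the paper}

Sect.~\ref{sect:tools} develops three tools. The main one folds a frequency
interval into a circle without losing subharmonicity. Sect.~\ref{sect:past}
proves the criteria for prediction and sign inversion, and
Sect.~\ref{sect:cost} treats band-pass signals. The findings are collected in
Sect.~\ref{sect:results} and compared with earlier work in
Sect.~\ref{sect:discussion}. Sect.~\ref{sect:conclusions} concludes.

We use standard Fourier analysis, basic facts about subharmonic functions
\citep{Ransford.1995}, and one theorem of De Angelis, stated in
Sect.~\ref{sect:weight-upper}.

\section{Properties of non-negative filters}
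\label{sect:tools}

\subsection{Triangles}

For $b>0$, the Fej\'er kernel
\[
 K_b(t)=\frac b\pi\left(\frac{\sin(bt/2)}{bt/2}\right)^2
\]
is non-negative and satisfies
\begin{equation}
 \label{eq:fejer}
 \int_0^\infty K_b(t)\cos\omega t\,dt=\left(1-\frac{|\omega|}b\right)_+,
 \qquad
 K_b(t)\ge\frac b4\quad(0<b\le1,\ 0\le t\le1).
\end{equation}

\subsection{Removing the sign change from a prediction error}

A \emph{positive transform of length $T$} is a function
\[
 G(s)=\int_0^Tk(t)e^{-st}\,dt,
\]
where the kernel $k\ge0$ is integrable and not almost everywhere zero. Such a
function is entire and satisfies
\begin{equation}
 \label{eq:ridge}
 |G(\sigma+i\omega)|=|G(\sigma-i\omega)|\le G(\sigma)
 \qquad(\sigma,\omega\in\mathbb R).
\end{equation}
The error $1-\Phi$ has coefficients of both signs. Exponential tilting, as used
in renewal theory \citep{Feller.1971}, converts it into a positive transform.

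\begin{lemma}
\label{lem:tilt}
Let $\Phi$ be a non-negative filter with delays in $[\ell,T]$, $\ell>0$, and
error at most $1/2$. Then $\Phi(0)\ge1/2$, and there is a positive transform
$G$ of length $T$, with kernel $k\ge1/2$ on $[0,\ell)$, such that
\[
 |\omega G(i\omega)|\le|1-\Phi(i\omega)|\qquad(\omega\in\mathbb R).
\]
\end{lemma}

\begin{proof}
We have $\Phi(0)\ge\|\Phi\|\ge1/2$. On the real axis, $\Phi$ decreases from
$\infty$ to $0$, so $\Phi(\sigma_0)=1$ for some real $\sigma_0$. Put
\[
 k(t)=\sum_{j:\,t_j>t}w_je^{-\sigma_0(t_j-t)}\qquad(t\ge0).
\]
Termwise integration gives $G(s)=(1-\Phi(s))/(s-\sigma_0)$, which implies the
inequality. On $[0,\ell)$ we have $k(t)=e^{\sigma_0t}$. This is at least $1$ if
$\sigma_0\ge0$. If $\sigma_0<0$, then
$1=\Phi(\sigma_0)\ge e^{-\sigma_0\ell}\Phi(0)$, so
$e^{\sigma_0t}\ge e^{\sigma_0\ell}\ge1/2$.
\end{proof}

\subsection{Folding the frequency axis}

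Jensen's inequality bounds an analytic function by its values on a whole
boundary. For a positive transform, an arbitrarily short boundary interval
around the origin suffices.

Fix $L>0$ and put $h=2\pi/L$. Write $z\ne0$ as $z=e^{-h(\sigma+i\omega)}$ with
$0\le\omega\le L$. The \emph{fold} of a positive transform $G$ is
\begin{equation}
 V(z)=\log\max\bigl\{|G(\sigma+i\omega)|,\ |G(\sigma+i(\omega-L))|\bigr\},
 \qquad V(0)=-\infty .
\end{equation}

\begin{lemma}
\label{lem:fold}
The fold is well defined and subharmonic in $\mathbb C$, and
$V(e^{-h\sigma})=\log G(\sigma)$ for real $\sigma$. If $G$ has length $T$, then
$V(z)\le(T/h)\log|z|+\log G(0)$ for $|z|\ge1$.
\end{lemma}

\begin{proof}
The representation of $z$ is ambiguous only on the positive axis. There, by
\eqref{eq:ridge}, both $\omega=0$ and $\omega=L$ give $\log G(\sigma)$. Hence
$e^V$ is well defined and continuous for $z\ne0$. Also
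$e^{V(z)}\le G(\sigma)$. This gives continuity at $0$, since $G(\sigma)\to0$ as
$\sigma\to\infty$. It gives the growth bound, since
$G(\sigma)\le e^{-\sigma T}G(0)$ for $\sigma\le0$.

Outside $[0,\infty)$, $V$ is the maximum of two subharmonic functions. Near a
point $z_0>0$, consider $v(z)=\log|G(-h^{-1}\log z)|$, with the principal
logarithm. On each side of the axis, $v$ is one of the two functions in the
maximum. Thus $v\le V$ near $z_0$, with equality at $z_0$. The sub-mean-value
inequality for $v$ at $z_0$ therefore implies the same inequality for $V$. At
$0$ that inequality is trivial.
\end{proof}

For $\sigma>0$ and $r=e^{-h\sigma}$, let $\nu_\sigma$ be the probability
measure
\[
 d\nu_\sigma(\omega)=\frac{1-r^2}{1-2r\cos h\omega+r^2}\,\frac{d\omega}L
 \qquad\text{on }[0,L].
\]
Bounding $V(r)$ by its Poisson integral over the unit circle gives
\begin{equation}
 \label{eq:poisson}
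 \log G(\sigma)\le\int_0^L\log G^*\,d\nu_\sigma,
 \qquad
 G^*(\omega)=\max\{|G(i\omega)|,\,|G(i(L-\omega))|\}.
\end{equation}

\section{The extent of the cone of the past}
\label{sect:past}

\subsection{A deep zero at the origin}

We first prove a sufficient condition for the past to generate everything. It
requires no regularity of $\mu$.

\begin{theorem}
\label{thm:rich}
If $\int_0^1\log m(\omega)\,d\omega=-\infty$, then $c_\ell=H$ for every real
$\ell$.
\end{theorem}

\begin{proof}
We construct non-negative impulse responses that become arbitrarily large while
their outputs remain bounded. Put
\[
 \Lambda(\omega)=\tfrac14\log\frac1{m(\omega)}\in[0,\infty],
 \qquad
 b(y)=\bigl|\{\omega\in(0,1)\mid\Lambda(\omega)>y\}\bigr|\quad(y>0),
\]
where the bars denote Lebesgue measure. Both functions are non-increasing,
$b\le1$, and $\int_0^\infty b=\int_0^1\Lambda=\infty$. In particular, $b(y)>0$
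for all $y$. For $N\ge1$ define
\[
 a_N(t)=\int_0^NK_{b(y)}(t)\,dy\quad(t\ge0),
 \qquad
 A_N(s)=\int_0^\infty a_N(t)e^{-st}\,dt .
\]
The function $a_N$ is non-negative and has integral $N$. By \eqref{eq:fejer},
\begin{equation}
 \label{eq:large}
 a_N\ge M_N\ \text{ on }[0,1],
 \qquad M_N=\frac14\int_0^Nb(y)\,dy\longrightarrow\infty .
\end{equation}
If $b(y)>|\omega|$, then $\Lambda(|\omega|)>y$. Consequently,
\[
 \re A_N(i\omega)=\int_0^N\left(1-\frac{|\omega|}{b(y)}\right)_+dy
 \le\Lambda(|\omega|).
\]
Since $m$ is the distribution function of $|\omega|$ under $\mu$, we have
$\mu\{\omega\mid m(|\omega|)\le u\}\le u$ for $0\le u\le1$. It follows that
\begin{equation}
 \label{eq:bounded}
 \|e^{A_N(i\omega)}\|^2\le\int m(|\omega|)^{-1/2}\,d\mu
 \le\int_0^1u^{-1/2}\,du=2 .
\end{equation}
The function $e^{A_N}$ is the Laplace transform of the finite non-negative
measure
\[
 Q_N=\delta_0+\sum_{n\ge1}\frac{a_N^{*n}(t)}{n!}\,dt
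\]
on $[0,\infty)$, where $*n$ denotes a convolution power.

Let $g\in H$ be such that $f(t)=\langle g,x(-t)\rangle$ is non-negative for
$t\ge0$. We show that $g=0$. The function $f$ is bounded and continuous, and
\eqref{eq:bounded} gives
\begin{equation}
 \label{eq:test}
 \left|\int f(t+u)\,dQ_N(u)\right|\le\sqrt2\,\|g\|\qquad(t\in\mathbb R).
\end{equation}
Let $\chi$ be the indicator function of $[0,1]$. Taking $t=0$ and using
\eqref{eq:large}, we obtain
\[
 \frac{M_N^n}{n!}\int_0^nf(u)\chi^{*n}(u)\,du\le\sqrt2\,\|g\|
 \qquad(n\ge1).
\]
Let $N\to\infty$. Since $\chi^{*n}>0$ on $(0,n)$ and $n$ is arbitrary, $f=0$ on
$[0,\infty)$.

For $\sigma>0$, Fubini's theorem now gives
\[
 \int_{-\infty}^0e^{\sigma t}\int f(t+u)\,dQ_N(u)\,dt
 =e^{A_N(\sigma)}\int_{-\infty}^0e^{\sigma t}f(t)\,dt .
\]
The left side is bounded in $N$ by \eqref{eq:test}, whereas
$A_N(\sigma)\ge M_Ne^{-\sigma}\to\infty$. The last integral thus vanishes for
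all $\sigma>0$. By uniqueness of the Laplace transform, $f=0$ on $\mathbb R$,
and so $g=0$.

The polar of $c_0$ is therefore $\{0\}$. The bipolar identity gives $c_0=H$,
and time shifts give the other cases.
\end{proof}

\subsection{An integrable logarithm at the origin}

In the opposite direction, a condition on an arbitrarily short interval rules
out perfect prediction.

\begin{theorem}
\label{thm:poor}
Suppose that $\int_0^L\log S(\omega)\,d\omega>-\infty$ for some $L>0$. Then
\begin{enumerate}
\item[(i)] $e_\ell>0$ for every $\ell>0$;
\item[(ii)] $\Delta(t)>0$ for every $t\ge0$;
\item[(iii)] if, in addition, $\mu$ is absolutely continuous and $S$ is
continuous almost everywhere, then $c_\infty=\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that there is a constant $C$ such that every positive transform,
of any length, satisfies
\begin{equation}
 \label{eq:local}
 G(\sigma)\le e^{C/\sigma}\,\|\omega G(i\omega)\|\qquad(0<\sigma\le1).
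\end{equation}
Put $D(\omega)=\min\{\omega^2S(\omega),(L-\omega)^2S(L-\omega)\}$. Then
$\log D$ is integrable on $(0,L)$, and
\[
 \int_0^L(G^*)^2D\,d\omega
 \le2\int_0^L\omega^2|G(i\omega)|^2S(\omega)\,d\omega
 \le\|\omega G(i\omega)\|^2 .
\]
For $0<\sigma\le1$, the density of $\nu_\sigma$ is at most $C_1/\sigma$, where
$C_1$ depends only on $L$. By \eqref{eq:poisson} and concavity of the
logarithm,
\begin{align*}
 2\log G(\sigma)
 &\le\int\log\bigl((G^*)^2D\bigr)\,d\nu_\sigma-\int\log D\,d\nu_\sigma\\
 &\le\log\frac{C_1}\sigma+2\log\|\omega G(i\omega)\|
   +\frac{C_1}\sigma\int_0^L|\log D|\,d\omega .
\end{align*}
This proves \eqref{eq:local}.

(i) Let $\Phi$ have delays at least $\ell$ and error at most $1/2$.
Lemma~\ref{lem:tilt} and \eqref{eq:local} give
\[
 \|1-\Phi\|\ge e^{-C}G(1)\ge\tfrac12e^{-C}(1-e^{-\ell}).
\]
The bound is independent of $\Phi$, so $e_\ell>0$.

(ii) If $\Phi$ is any non-zero non-negative filter, then
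$G(s)=\Phi(s)(1-e^{-s})/s$ is a positive transform. It satisfies
$|\omega G(i\omega)|\le2|\Phi(i\omega)|$, and $G(\sigma)\ge\Phi(\sigma)/2$ for
$0<\sigma\le1$. Hence
\begin{equation}
 \label{eq:filter-bound}
 \Phi(\sigma)\le4e^{C/\sigma}\|\Phi\|\qquad(0<\sigma\le1).
\end{equation}
Applying this at $\sigma=1$ to the filter $e^{-st}+\Phi(s)$ gives
$\Delta(t)\ge e^{-t-C}/4$.

(iii) For $t\ge1$, the choice $\sigma=t^{-1/2}$ in \eqref{eq:filter-bound}
bounds the weight at delays up to $t$:
\begin{equation}
 \label{eq:growth}
 \sum_{j:\,t_j\le t}w_j\le e^{\sqrt t}\,\Phi(t^{-1/2})
 \le4e^{(C+1)\sqrt t}\,\|\Phi\| .
\end{equation}
Let $y\in c_\infty$. Choose non-negative filters $\Phi_n\to y$ such that the
delays of $\Phi_n$ are at least $n$. Let $(\omega_1,\omega_2)$ be a bounded
interval on which $S$ has a positive lower bound. Then $\Phi_n(i\omega)\to y$
also in $L_2((\omega_1,\omega_2),d\omega)$. Define
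\[
 \varphi(\omega)=\exp\bigl(-(\omega-\omega_1)^{-3}-(\omega_2-\omega)^{-3}\bigr)
\]
on this interval and $\varphi=0$ elsewhere. This is a standard test function of
Gevrey order $4/3$, so
$\widehat\varphi(t)=\int\varphi(\omega)e^{-i\omega t}d\omega$ is
$O(\exp(-\eta|t|^{3/4}))$ for some $\eta>0$.

Fix $u\in\mathbb R$. Grouping the delays of $\Phi_n$ into unit intervals and
using \eqref{eq:growth}, we find
\[
 \left|\int\Phi_n(i\omega)\varphi(\omega)e^{i\omega u}\,d\omega\right|
 \le\sum_jw_j|\widehat\varphi(t_j-u)|
 =O\Bigl(\sum_{k\ge n}e^{(C+1)\sqrt{k+1}-\eta k^{3/4}}\Bigr).
\]
The right side tends to zero. Thus the Fourier transform of $y\varphi$
vanishes, and $y=0$ almost everywhere on the interval. Every point at which $S$
is continuous and positive lies in such an interval with rational endpoints.
These points carry $\mu$, so $y=0$.
\end{proof}

\subsection{Unlimited latency}

By a time shift, $\Delta(t)=\dist(-x(0),c_{-t})$. As $t\to\infty$, this
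decreases to $\dist(-x(0),c_{-\infty})$. We show that the limit vanishes under
a much milder condition than that of Theorem~\ref{thm:rich}.

\begin{theorem}
\label{thm:latency}
If $\int_0^1\omega\,m(\omega)^{-1}d\omega=\infty$, then $c_{-\infty}=H$. If
$1/S$ is integrable on $(0,L)$ for some $L>0$, then $-x(0)\notin c_{-\infty}$.
\end{theorem}

\begin{proof}
Suppose that $c_{-\infty}\ne H$. Then there is a non-zero $g\in H$ with
$f(t)=\langle g,x(-t)\rangle\ge0$ for all real $t$. After a time shift,
$\eta=\frac18\int_0^1f$ is positive. Let $J(y)$ be the integral over $(0,y)$ of
the decreasing rearrangement of $|g|$ with respect to $\mu$. For $0<b\le1$,
\eqref{eq:fejer} gives
\[
 \eta b\le\frac12\int_{-\infty}^\infty f(t)K_b(t)\,dt
 =\int\left(1-\frac{|\omega|}b\right)_+g\,d\mu\le J(m(b)).
\]
Thus $m(b)\le y$ implies $b\le J(y)/\eta$. By Hardy's inequality,
\[
 \int_0^1\frac{b\,db}{m(b)}
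 =\int_0^\infty\frac1{y^2}\int_{\{0<b\le1:\ m(b)\le y\}}b\,db\,dy
 \le\frac1{2\eta^2}\int_0^\infty\frac{J(y)^2}{y^2}\,dy
 \le\frac{2\|g\|^2}{\eta^2}<\infty .
\]
This proves the first statement.

For the second, put $g=(1-|\omega|/L)/S$ on $(-L,L)$ and $g=0$ elsewhere.
Redefine $g$ as zero on a symmetric null set carrying the singular part of
$\mu$. Then $g\in H$ and $\langle g,x(t)\rangle=\pi K_L(t)\ge0$ for all $t$.
Since $\langle g,-x(0)\rangle=-L<0$, the vector $g$ separates $-x(0)$ from
$c_{-\infty}$.
\end{proof}

\subsection{Exact criteria for monotone densities}

Call the spectrum \emph{monotone near the origin} if, for some $L>0$, $\mu$ is
absolutely continuous on $(-L,L)$ and $S$ is monotone on $(0,L)$. Nothing is
assumed outside this interval. Call a function \emph{integrable at the origin}
if it is integrable on some interval $(0,L')$.

\begin{corollary}
Let the spectrum be monotone near the origin, and let $\ell>0$. Then
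\begin{align*}
 e_\ell=0\iff\Delta(0)=0\iff c_\ell=H
 &\iff\log S\text{ is not integrable at the origin},\\
 \lim_{t\to\infty}\Delta(t)=0\iff c_{-\infty}=H
 &\iff1/S\text{ is not integrable at the origin}.
\end{align*}
If, in addition, $\mu$ is absolutely continuous and $S$ is continuous almost
everywhere, then $c_\infty$ is either $H$ or $\{0\}$.
\end{corollary}

\begin{proof}
The integrable cases are covered by Theorem~\ref{thm:poor} and the second part
of Theorem~\ref{thm:latency}. Suppose that $\log S$ or $1/S$ is not integrable
at the origin. Then $S$ has no positive lower bound near the origin. Being
monotone, it must be non-decreasing on $(0,L)$, and so
$m(\omega)\le2\omega S(\omega)$ there. Hence the hypothesis of
Theorem~\ref{thm:rich}, or of the first part of Theorem~\ref{thm:latency},
respectively, holds.
\end{proof}

\begin{example}[Low-pass and band-pass noise]
Let $\mu$ be uniform on $[-1,1]$. By \eqref{eq:krein}, signed weights recover
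the whole signal from its arbitrarily remote past. Non-negative weights recover
nothing from it, since $c_\infty=\{0\}$. If $\mu$ is instead uniform on
$1\le|\omega|\le2$, then $c_\infty=H$.
\end{example}

\begin{example}[The threshold]
Let $\mu$ have a density proportional to $\exp(-|\omega|^{-p})$ near the
origin, where $p>0$. Then $e_\ell=0$ exactly when $p\ge1$, whatever gaps the
spectrum has elsewhere.
\end{example}

\begin{example}[Wavelets]
Let $x(t)$ be the translates of a compactly supported real wavelet $\phi$ with
unit norm and zero mean, such as those in the examples of \citet{Nilsson.2023}.
Then $S=|\widehat\phi|^2/2\pi$ is real-analytic, with a zero of finite order at
least two at the origin. Hence $\Delta(t)>0$ for every $t$, but
$\Delta(t)\to0$.
\end{example}

\section{The cost of predicting a band-pass signal}
\label{sect:cost}

Fix the horizon $\ell>0$. Let $e_\ell(T)$ be the infimum of the error over
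non-negative filters with delays in $[\ell,T]$. Let $W_\ell(\varepsilon)$ be
the infimum of the total weight over non-negative filters with delays at least
$\ell$ and error at most $\varepsilon$. In both problems, the number and
positions of the delays are otherwise free.

\begin{theorem}
\label{thm:cost}
Let $0<\alpha<\beta$. Suppose that $\mu$ is supported in
$\alpha\le|\omega|\le\beta$ and that $S$ has a positive lower bound there. Then
\begin{align}
 \log e_\ell(T)
 &=-\frac{\alpha+\beta}{2\pi}
   \left(\log\sec\frac{\pi\alpha}{\alpha+\beta}\right)T+O(\log T)
 &&(T\to\infty),\label{eq:memory}\\
 \log W_\ell(\varepsilon)
 &=\left(\frac{\beta-\alpha}{2\alpha}+o(1)\right)\log\frac1\varepsilon
 &&(\varepsilon\to0).\label{eq:weight}
\end{align}
Both formulas remain true if the delays must be integer multiples of
$2\pi/(\alpha+\beta)$.
\end{theorem}

The proof occupies the rest of this section. Implied constants may depend on
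$\mu$ and $\ell$. We use the notation
\[
 L=\alpha+\beta,\quad h=\frac{2\pi}L,\quad\vartheta=h\alpha\in(0,\pi),\quad
 q=\cos\frac\vartheta2,\quad
 \kappa=\frac{\pi-\vartheta}\vartheta=\frac{\beta-\alpha}{2\alpha}.
\]
The main term of \eqref{eq:memory} is $(T/h)\log q$. The map
$\omega\mapsto e^{-ih\omega}$ takes each half of the band onto the arc
\[
 \Gamma_\vartheta=\{e^{i\theta}\mid\vartheta\le\theta\le2\pi-\vartheta\}.
\]
The reason for the choice of $L$ is that $\omega\mapsto L-\omega$ preserves
$[\alpha,\beta]$. If a positive transform is small on the band, its fold is
therefore small on this arc.

\subsection{From polynomials to predictors}

Both upper bounds use the following construction. Put
$n_0=\lceil\ell/h\rceil$.

\begin{lemma}
\label{lem:convert}
Let $P(z)=\sum p_kz^k$ be a polynomial with $p_0=1$ and
$0\le p_{k+1}\le Ap_k$ for all $k\ge0$, where $A\ge1$. There is a non-negative
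filter with delays in $\{n_0h,\ldots,(n_0+\deg P)h\}$ whose error and total
weight are at most
\[
 (2A)^{n_0+1}\max_{\Gamma_\vartheta}|P|
 \qquad\text{and}\qquad
 1+(2A)^{n_0+1}P(1),
\]
respectively.
\end{lemma}

\begin{proof}
Write $(1-Az)P=1-\Psi$. Then $\Psi(0)=0$, and the $k$th coefficient
$Ap_{k-1}-p_k$ of $\Psi$ lies in $[0,A^k]$. Comparing $\Psi$ with $Az/(1-Az)$
shows that the coefficients of $1/(1-\Psi)=\sum u_kz^k$ satisfy
$0\le u_k\le(2A)^k$. Put
\[
 U(z)=\sum_{k<n_0}u_kz^k,\qquad Y=1-U\,(1-\Psi).
\]
The coefficients of $Y$ vanish in degrees below $n_0$. In the remaining degrees
they equal those of $U\Psi$, and hence are non-negative. Also
$\deg Y\le n_0+\deg P$. On the unit circle,
\[
 |1-Y|=|U|\,|1-Az|\,|P|\le(2A)^{n_0+1}|P|.
\]
The filter $\Phi(s)=Y(e^{-hs})$ has the stated properties.
\end{proof}

\subsection{Memory}

Let $\lambda_1(z)$ and $\lambda_2(z)$, with $|\lambda_1|\ge|\lambda_2|$, be the
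roots of
\begin{equation}
 \label{eq:quadratic}
 \lambda^2-(1+z)\lambda+q^2z=0 .
\end{equation}
Their moduli agree exactly when $(1+z)^2/4z\in[0,q^2]$, that is, when
$z\in\Gamma_\vartheta$. Both moduli then equal $q$. Outside the arc,
$\lambda_1$ is analytic and non-zero, and $\lambda_1(z)\sim z$ at infinity.
Thus $\log(|\lambda_1|/q)$ is continuous, vanishes on the arc, and is harmonic
elsewhere. For $r>0$ both roots are positive, so $\lambda_1(r)\le1+r$.

\subsubsection{Upper bound}

Put $\xi=\sin(\vartheta/2)$ and
\[
 P_n(z)=\tr\begin{pmatrix}1&\xi z\\ \xi&z\end{pmatrix}^{\!n}.
\]
The characteristic equation of the matrix is \eqref{eq:quadratic}. Hence
$P_n=\lambda_1^n+\lambda_2^n$, and $|P_n|\le2q^n$ on $\Gamma_\vartheta$.
Expanding the trace gives
\[
 P_n(z)=\sum_{I\subseteq\mathbb Z/n\mathbb Z}\xi^{\,\partial I}z^{|I|},
\]
where $\partial I$ counts the indices $j$ for which exactly one of $j$ and
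$j+1$ belongs to $I$. So $P_n$ has degree $n$, positive coefficients $p_k$, and
constant term $1$. Removing one element of $I$ changes $\partial I$ by at most
two. Summing over all such removals yields
\[
 (k+1)p_{k+1}\le\xi^{-2}(n-k)p_k\qquad(0\le k\le n).
\]
Apply Lemma~\ref{lem:convert} with $A=n/\xi^2$ and
$n=\lfloor T/h\rfloor-n_0$. It gives
\[
 e_\ell(T)=O\bigl(T^{n_0+1}q^{T/h}\bigr),
\]
using only multiples of $h$ as delays.

\subsubsection{Lower bound}

Let $\Phi$ have arbitrary delays in $[\ell,T]$ and error at most
$\varepsilon\le1/2$. Take $G$ and its kernel $k$ from Lemma~\ref{lem:tilt}.
Since $S$ is bounded below on the band,
\begin{equation}
 \label{eq:band}
 \int_\alpha^\beta|G(i\omega)|^2\,d\omega=O(\varepsilon^2).
\end{equation}
To obtain a uniform bound while keeping positivity, put
\[
 \widetilde G(s)=T\int_{-1/T}^{1/T}(1-T|y|)\,G(s+iy)\,dy .
\]
This is a positive transform of length $T$, with kernel
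$k(t)\bigl(\sin(t/2T)/(t/2T)\bigr)^2$. That kernel is at least $1/4$ on
$[0,\ell)$. By \eqref{eq:band} and the Cauchy--Schwarz inequality, there is a
constant $C_2$ such that
\[
 |\widetilde G(i\omega)|\le C_2\sqrt T\,\varepsilon
 \qquad(\alpha+1/T\le\omega\le\beta-1/T).
\]
Take $T$ large, and put $\vartheta'=\vartheta+h/T$ and $q'=\cos(\vartheta'/2)$.
The fold $V$ of $\widetilde G$ is then at most $\log(C_2\sqrt T\varepsilon)$ on
$\Gamma_{\vartheta'}$.

Let $\widetilde\lambda_1$ be the larger root of \eqref{eq:quadratic} with $q'$
in place of $q$. By Lemma~\ref{lem:fold}, the function
\[
 V-\frac Th\log\frac{|\widetilde\lambda_1|}{q'}
\]
is subharmonic outside $\Gamma_{\vartheta'}$ and bounded above near infinity.
The maximum principle, applied at $r=e^{-h\sigma}$, gives
\[
 \widetilde G(\sigma)\le C_2\sqrt T\,\varepsilon
 \left(\frac{1+r}{q'}\right)^{T/h}.
\]
Choose $r=1/T$, so that $\sigma=(\log T)/h$. The left side is at least
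$(1-e^{-\sigma\ell})/4\sigma$, which is of order $1/\log T$. Since
$q'=q-O(1/T)$, the last factor on the right is $O(q^{-T/h})$. Therefore
\[
 q^{T/h}=O\bigl(\varepsilon\sqrt T\log T\bigr),
\]
uniformly in $\Phi$. This completes the proof of \eqref{eq:memory}.

\subsection{Total weight}

\subsubsection{Lower bound}

Let $\Phi$ have delays at least $\ell$, total weight $W$, and error at most
$\varepsilon\le1/2$. Take $G$ from Lemma~\ref{lem:tilt}. Fix $\sigma>0$ and put
$p_\sigma=\nu_\sigma([\alpha,\beta])$. In the following estimates, constants
may depend on $\sigma$ but not on $\Phi$ or $\varepsilon$.

On the band, \eqref{eq:band} and concavity of the logarithm give
\[
 \int_\alpha^\beta\log G^*\,d\nu_\sigma\le p_\sigma\log\varepsilon+O(1).
\]
On the rest of $(0,L)$, we use $|1-\Phi(i\omega)|\le1+W\le3W$ to obtain
\[
 G^*(\omega)\le\frac{3W}{\min\{\omega,L-\omega\}} .
\]
The logarithm of the denominator is integrable. Finally,
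$G(\sigma)\ge(1-e^{-\sigma\ell})/2\sigma$. Inserting these three estimates into
\eqref{eq:poisson} gives
\[
 0\le p_\sigma\log\varepsilon+(1-p_\sigma)\log W+O(1).
\]
Hence
\[
 \liminf_{\varepsilon\to0}\frac{\log W_\ell(\varepsilon)}{\log(1/\varepsilon)}
 \ge\frac{p_\sigma}{1-p_\sigma}.
\]
As $\sigma\to\infty$, $p_\sigma\to(\beta-\alpha)/L$, and the right side tends
to $\kappa$.

\subsubsection{Upper bound}
\label{sect:weight-upper}

We use the following result of \citet{DeAngelis.2003}, in the form given by
\citet[Theorem~A]{Bergweiler.Eremenko.2015}.

\begin{quote}
Let $F(z)=a_0+\dots+a_dz^d$ be a real polynomial with
$a_0,a_1,a_{d-1},a_d>0$, such that $|F(z)|<F(|z|)$ for all
$z\in\mathbb C\setminus[0,\infty)$. Then some positive integer power of $F$ has
all its coefficients strictly positive.
\end{quote}

Fix $\kappa'>\kappa$. We will construct a polynomial that satisfies these
hypotheses together with
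\begin{equation}
 \label{eq:goal}
 F(0)=1,\qquad
 \max_{\Gamma_\vartheta}|F|<1,\qquad
 F(1)<\Bigl(\max_{\Gamma_\vartheta}|F|\Bigr)^{-\kappa'} .
\end{equation}

\paragraph{A stable form of the modulus condition.}
Let $F$ be analytic near the disc $|z|\le R$, with real Taylor coefficients.
Call $F$ \emph{peaked} on this disc if $F(0)>0$, $F$ has no zeros there, and,
for some $\eta>0$,
\[
 \im\frac{zF'(z)}{F(z)}\ge\eta\im z\qquad(|z|\le R,\ \im z\ge0).
\]
The left side is $-\partial_\theta\log|F(re^{i\theta})|$. A peaked function
therefore satisfies $|F(z)|<F(|z|)$ at all points of the disc outside $[0,R]$.

Peakedness survives perturbations with real coefficients that are sufficiently
small on a neighbourhood of the disc. Indeed, the resulting change $B$ in
$zF'/F$ is real on the real axis, so $|\im B(z)|\le|\im z|\max|B'|$, and $B'$
is small by Cauchy's estimate. The function $1+z$ is peaked on every disc of
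radius less than one, since $\im\frac z{1+z}=\im z/|1+z|^2$.

\paragraph{An analytic solution.}
Choose $\vartheta_1\in(0,\vartheta)$ with
$(\pi-\vartheta_1)/\vartheta_1<\kappa'$, and put
\[
 E(z)=\exp\left(\frac2\pi\sum_{k\ge1}\frac{\sin k\vartheta_1}k\,z^k\right)
 \qquad(|z|<1).
\]
Then $\log|E|$ is the Poisson integral of the function equal to
$1-\vartheta_1/\pi$ for $|\theta|<\vartheta_1$ and to $-\vartheta_1/\pi$ on the
rest of the circle. As $\rho\uparrow1$, it follows that
$\log E(\rho)\to1-\vartheta_1/\pi$, and that
$\log|E(\rho z)|\to-\vartheta_1/\pi$ uniformly on $\Gamma_\vartheta$. Fix
$\rho<1$ so that $E(\rho z)$ satisfies \eqref{eq:goal}, and choose
$1<R_1<R_2<1/\rho$. Summing the series for $zE'/E$ gives
\[
 \im\frac{zE'(z)}{E(z)}
 =\frac{2\sin\vartheta_1}\pi\,
  \frac{(1-|z|^2)\im z}{|1-2z\cos\vartheta_1+z^2|^2}.
\]
Thus $E(\rho z)$ is peaked on $|z|\le R_2$.

\paragraph{A polynomial solution.}
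A Taylor polynomial $F_0$ of $E(\rho z)$ of sufficiently high degree is also
peaked on $|z|\le R_2$ and satisfies \eqref{eq:goal}. For $N>\deg F_0$, put
\[
 F(z)=F_0(z)+(z/R_1)^N(1+z).
\]
The first two and the last two coefficients of $F$ are positive. The added term
tends to zero uniformly on the unit circle, so \eqref{eq:goal} holds for large
$N$.

Let $z\notin[0,\infty)$. If $|z|\le R_2$, then $|F(z)|<F(|z|)$ by the triangle
inequality and the corresponding strict inequality for $F_0$. If $|z|\ge R_2$,
write
\[
 F(z)=R_1^{-N}z^{N+1}F_1(1/z),\qquad
 F_1(\zeta)=1+\zeta+R_1^N\zeta^{N+1}F_0(1/\zeta).
\]
As $N\to\infty$, the polynomial $F_1$ tends to $1+\zeta$ locally uniformly in
$|\zeta|<1/R_1$. For large $N$ it is therefore peaked on $|\zeta|\le1/R_2$,
which again gives $|F(z)|<F(|z|)$.

De Angelis's theorem now applies. Since \eqref{eq:goal} is preserved by taking
powers, we may replace $F$ by a power whose coefficients are all positive.

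\paragraph{The predictors.}
There is now a constant $A_0\ge1$ with $F'\le A_0F$ coefficientwise. For
$P=F^n$, it follows that $P'=nF'F^{n-1}\le nA_0P$ coefficientwise. Hence
Lemma~\ref{lem:convert} applies with $A=nA_0$. Writing
$M=\max_{\Gamma_\vartheta}|F|$, we obtain filters with
\[
 \text{error }O(n^{n_0+1}M^n),\qquad
 \text{total weight }O(n^{n_0+1}M^{-\kappa'n}).
\]
Their delays are multiples of $h$. The error is at most $\varepsilon$ for some
$n=(1+o(1))\log(1/\varepsilon)/\log(1/M)$, so
$W_\ell(\varepsilon)\le\varepsilon^{-\kappa'+o(1)}$. Since $\kappa'>\kappa$ was
arbitrary, this proves \eqref{eq:weight} and Theorem~\ref{thm:cost}. \qed

\begin{example}[One octave]
For a flat spectrum from 30 to 60~Hz, we have $h=1/90$~s, $q=1/2$, and
$\kappa=1/2$. Up to polynomial factors in $T$, the least error is
$2^{-T/h}$, corresponding to one bit of accuracy per 11.1~ms of memory. The
least total weight is $\varepsilon^{-1/2+o(1)}$.
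\end{example}

\section{Results}
\label{sect:results}

For spectra that are monotone near the origin, there are three regimes.
Integrability in the table refers to the origin only.

\begin{center}
\begin{tabular}{lll}
\hline
Spectral density & Prediction & Sign inversion\\
\hline
$1/S$ integrable & $e_\ell>0$ & $\inf_t\Delta(t)>0$\\
$\log S$ integrable, $1/S$ not & $e_\ell>0$ & $0<\Delta(t)\to0$\\
$\log S$ not integrable & $e_\ell=0$ & $\Delta(t)=0$ for all $t$\\
\hline
\end{tabular}
\end{center}

The past generates every target in $H$ exactly in the third regime. If the
whole spectrum has an almost everywhere continuous density, the remote past is
$\{0\}$ in the other two. For this class of signals, the conic counterpart of
Wold's deterministic part is thus everything or nothing.

For a band-pass spectrum with density bounded below on the band,
\eqref{eq:memory} and \eqref{eq:weight} give the exact exponents for memory and
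total weight. They depend only on the band edges, and not on the horizon or on
the shape of the density.

\section{Discussion}
\label{sect:discussion}

\subsection{Interpretation in the algebra of cones}

In the algebra of \citet{Nilsson.2023}, reflection is performed by inhibitory
neurons, and $a+(-a)$ turns a cone into a subspace. Under the hypothesis of
Theorem~\ref{thm:rich}, this step adds nothing to the cone of the past. Under
that of Theorem~\ref{thm:poor}, no supply of delays and low-pass filters can
replace it.

For band-pass signals, reflection is dispensable in principle but saves memory.
The curve $x(t)$ is then analytic, so a vector orthogonal to it on an interval
is orthogonal to it everywhere. With signed weights, every window $[\ell,T]$
with $T>\ell$ consequently permits arbitrarily small error. By
Theorem~\ref{thm:cost}, non-negative weights need a window that grows like
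$\log(1/\varepsilon)$.

\subsection{Linear prediction}

\citet{Bingham.2012} surveys Szeg\H{o}'s theorem and its relatives. Among them
is Kolmogorov's interpolation criterion, integrability of $1/S$, of which
Theorem~\ref{thm:latency} is a local analogue. For sequences and signed
coefficients, \citet{Rosenblatt.1957} found the exponential rate of prediction
when the spectrum is an arc, and \citet{Borichev.et.al.2019} estimate the rate
for spectra with deep zeros. In those problems the delays are prescribed. In
Theorem~\ref{thm:cost} they are free, and positivity alone makes an arc of a
particular circle extremal.

The use of an outer function in Theorem~\ref{thm:rich} follows Szeg\H{o}. We
make its impulse response non-negative by mixing triangles, as in P\'olya's
criterion \citep{Feller.1971}. Testing a non-negative Fourier transform against
a triangle, as in Theorem~\ref{thm:latency}, goes back to Wiener
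\citep[see][]{Shapiro.1975}. The polynomials $P_n$ are also classical. They are
the Chebyshev array patterns of \citet{Dolph.1946}, and their trace form is the
partition function of an Ising ring \citep{Lee.Yang.1952}.

\subsection{Polynomials with non-negative coefficients}

\citet{Toland.1996} and \citet{Nussbaum.Walsh.1998} studied uniform
approximation by such polynomials on compact sets, in order to locate the
spectral radius of operators that preserve a cone. The dual fact that a
function with a spectral gap at the origin must oscillate was made quantitative
by \citet{Eremenko.Novikov.2004}. Theorem~\ref{thm:rich} requires no gap, and
Theorem~\ref{thm:poor} shows that its condition is sharp among monotone
densities.

\citet{Bergweiler.Eremenko.2015} characterize the limiting zero distributions
of polynomials with positive coefficients through the inequality
$u(z)\le u(|z|)$ for their potentials, the counterpart of \eqref{eq:ridge}.
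Their proof takes maxima over rotations and opens a sector by a power map. Both
devices are related to the fold in Lemma~\ref{lem:fold}. The strategy of
approximating an extremal function and then applying De Angelis's theorem, used
in Sect.~\ref{sect:weight-upper}, is theirs. To our knowledge, the prediction
criterion and the two exponents are new.

\subsection{Limitations}

Without regularity, neither of the hypotheses in Theorems~\ref{thm:rich}
and~\ref{thm:poor} is necessary. If $\mu$ is purely atomic with no atom at the
origin, every function $\langle g,x(-t)\rangle$ is almost periodic with mean
zero. It can be non-negative on a half-line only if it vanishes. Hence $c_0=H$,
however slowly $m(\omega)$ tends to zero.

On the other hand, let $\mu$ be an equal mixture of an atom at the origin and a
uniform band-pass spectrum with correlation function $R$. Then
$\eta=\sup_{t\ge\ell}R(t)<1$. The function $\eta-R(t)$ has the form
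$\langle g,x(-t)\rangle$, is non-negative for $t\ge\ell$, and is negative at
$0$. Thus $e_\ell>0$, although $S=0$ near the origin. We do not have a
criterion covering all measures.

The two exponents in Theorem~\ref{thm:cost} are obtained from different
filters. We have not determined the trade-off between them, or the least number
of synapses for a given error. Finally, the results concern optimal weights for
a single baseline-subtracted input in the linear range of the neuron. They do
not address the time needed to learn those weights.

\section{Conclusions}
\label{sect:conclusions}

Replacing the linear hull of the past by its conic hull changes where
predictability is decided. For spectra that are monotone near the origin, the
logarithmic integral of Szeg\H{o} and Krein still gives the criterion, but only
its divergence at frequency zero counts. For band-pass signals with density
bounded below on the band, the costs in memory and in total weight have
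explicit exponents, and equally spaced delays attain each of them.

\end{document}
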